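# Rounds of interaction in locally private convex optimisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the accuracy of locally private convex optimisation depends on the number of rounds of interaction. For convex Lipschitz losses in fixed dimension $d\ge2$, with $n$ users, privacy level $\varepsilon\le1$ and $r$ rounds, the minimax excess risk is $(n\varepsilon^2)^{-\min\{1/2,\;r/(d-1)\}}$ up to a logarithmic factor. Using an $L^2$ estimate for second differences of convex functions, we attain this rate with one bit from each user. We then prove a matching lower bound by hiding the minimiser of a least absolute deviation problem behind nested high-frequency perturbations. It follows that $\lfloor d/2\rfloor$ rounds are necessary and sufficient to reach the exponent of unrestricted interaction. The same rates hold for one-bit protocols without privacy.

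**MSC:** 68P27, 62C20, 90C25

**Contents.** 1 Introduction · 2 Local protocols for convex losses · 3 Minimax rates with few rounds · 4 Conclusion · A One round in high dimension

## 1 Introduction

Fitting a model to data that their owners will not disclose is a basic problem in machine learning. It arises, for instance, in browser and operating system telemetry (Erlingsson et al., 2014; Ding et al., 2017). Under local differential privacy, each user randomises her own messages before sending them to a server. Gradient methods adapt well to this model, but each step needs a new exchange with the users, and exchanges are slow. In this paper we compute what each exchange is worth.

Let $B$ be the closed Euclidean unit ball of $\mathbb R^d$, with $d\ge 2$. Each of $n$ users holds a convex $1$-Lipschitz loss $f_i:B\to\mathbb R$, normalised by $f_i(0)=0$. The losses are drawn independently from an unknown law $P$, and the server wants to minimise the risk $F=\mathbb E_Pf$. The minimax excess risk is

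$$
\mathfrak R_{d,r}(n,\varepsilon)=\inf\,\sup_P\;\mathbb E\Big[F(\hat w)-\min_BF\Big],
$$

where the infimum is over $\varepsilon$-private protocols with $r$ rounds and output $\hat w\in B$. Throughout, $\varepsilon\in(0,1]$ and $N:=n\varepsilon^2\ge2$. The letters $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line.

With unrestricted interaction the rate is $N^{-1/2}$ (Duchi et al., 2013). With few rounds, users must describe their losses before the server knows where to look. The difficulty is to quantify how much convexity helps with this, both within a round and from one round to the next.

### 1.1 Contributions

Theorems 3.3 and 3.7 show that, for all $d\ge2$ and $r\ge1$,

$$
c\,N^{-\min\{\frac12,\frac r{d-1}\}}\;\le\;\mathfrak R_{d,r}(n,\varepsilon)\;\le\;C\Big(\frac{\log^3N}{N}\Big)^{\min\{\frac12,\frac r{d-1}\}}. \tag{1.1}
$$

Equivalently, excess risk $\alpha$ takes $\varepsilon^{-2}\alpha^{-\max\{2,(d-1)/r\}}$ users, up to logarithms. In the upper bound each user speaks once and sends one bit. The lower bound allows every user to send an arbitrarily long message in every round, and it holds already for least absolute deviation regression. Both bounds remain true, with $N=n$, if privacy is replaced by a limit of one bit per user.

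For one round, (1.1) improves the known sample size $\varepsilon^{-2}\alpha^{-(d+1)}$ to the optimal $\varepsilon^{-2}\alpha^{-\max\{2,d-1\}}$. Interaction therefore improves the exponent if and only if $d\ge4$. In general, the exponent $1/2$ is reached exactly when $r\ge\lfloor d/2\rfloor$.

Since $(d-1)/r$ is unbounded in $d$, no fixed number of rounds allows a sample size polynomial in $d$ and $1/\alpha$. Dagan and Feldman (2020) asked whether a small number of rounds suffices for convex optimisation under privacy or communication constraints. Our lower bound gives a negative answer for every constant number of rounds.

### 1.2 Related work

Kasiviswanathan et al. (2011) first separated interactive from non-interactive local protocols. Smith, Thakurta and Upadhyay (2017) raised the question for convex optimisation. They gave a one-round protocol using $\varepsilon^{-2}\alpha^{-(d+1)}$ users, up to logarithms and factors depending on $d$. They also proved lower bounds for methods that inspect the loss only near their query points. Polynomial approximation gives better protocols for very smooth losses, and protocols without exponential dependence on $d$ for linear models (Zheng et al., 2017; Wang et al., 2020).

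The closest lower bound is that of Dagan and Feldman (2020), who show that every one-round protocol needs $\min\{e^{\Omega(d^{0.16})},e^{\Omega(\alpha^{-0.19})}\}$ users. This bound does not grow as $\alpha\to0$ in fixed dimension, and it does not cover a second round. We borrow their idea of hiding a moment-matching perturbation by a random translation. Joseph et al. (2020) prove round hierarchies in the local model for pointer chasing. Our hard instance is a geometric form of pointer chasing (Nisan and Wigderson, 1993). To our knowledge, the exponent in (1.1) was not previously known even for $r=1$.

Under communication constraints, Salehkaleybar et al. (2021) determine the one-round rate for smooth losses with a strongly convex risk, using a multi-resolution encoding. Our encoding is also multi-resolution, and it is a factorisation mechanism in the sense of Edmonds et al. (2020). We assume neither smoothness nor strong convexity, so sublevel sets may have any shape, and this is the main obstacle for $r>1$. Discarding points by convex extrapolation of function values goes back to Nemirovski and Yudin (1983); see also Agarwal et al. (2013).

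## 2 Local protocols for convex losses

We first define the protocols. We then show how accurately one round can estimate averages of the risk inside a given convex set.

### 2.1 Protocols

**Definition 2.1.** An *$r$-round protocol* starts from a public random seed $H_0$, independent of the data $z_1,\dots,z_n$. In round $t$, user $i$ sends a message $M_{i,t}$ from a countable alphabet with probabilities $q_{i,t}(\cdot\mid z_i,H_{t-1})$, independently of the other users. The history $H_t$ consists of $H_{t-1}$ and these messages, and the output is a function of $H_r$. Put

$$
Q_{i,t}(z)=\prod_{u\le t}q_{i,u}(M_{i,u}\mid z,H_{u-1}).
$$

The protocol is *$\varepsilon$-private* if $Q_{i,t}(z)\le e^\varepsilon Q_{i,t}(z')$ for all $i,t,z,z'$ and every history that can occur. It is a *one-bit protocol* if each user is silent except in at most one round, determined by the preceding history, in which she sends one of two symbols.

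The privacy condition says that the history is differentially private. This is the fully interactive model of Joseph et al. (2019). It covers users with private memory, by taking $q_{i,t}$ to be the conditional law of the message given the user's datum and the history.

For the upper bound, in this section and in Section 3.1, it is convenient to remove the constraint $w\in B$.

**Assumption 2.2.** The losses are convex and $1$-Lipschitz on $\mathbb R^d$ and vanish at $0$. The risk has a minimiser $x^*$, and the sublevel sets $S(a)=\{F\le F(x^*)+a\}$ satisfy $S(1/4)\subset B$.

This loses no generality. Replace each loss $f$ by

$$
f^\sharp(x)=\tfrac14\Big(\min_{w\in B}\{f(w)+|2x-w|\}+\operatorname{dist}(2x,B)\Big),
$$

which is convex and $1$-Lipschitz. If $\Pi$ is the projection onto $B$, then $4f^\sharp(x)\ge f(\Pi(2x))+\operatorname{dist}(2x,B)$, with equality when $2x\in B$. So the new risk satisfies Assumption 2.2. Moreover, if $x\in S(a)$, then $\Pi(2x)$ has excess risk at most $4a$ in the original problem.

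### 2.2 Radii of convex bodies

A *body* is a compact convex set with non-empty interior. Let $\rho_j(K)$ be the largest radius of a $j$-dimensional disc contained in the body $K$, so that $\rho_1\ge\dots\ge\rho_d$. These radii are monotone under inclusion, invariant under translation and homogeneous of degree one.

An *ellipsoid* is a set $x+AB$ with $A$ positive definite. Its radii are the eigenvalues of $A$. By John's theorem (John, 1948), for every body $K$ there are $x_K$ and $A_K$ such that

$$
x_K+A_KB\subset K\subset x_K+dA_KB. \tag{2.1}
$$

For bodies $E\subset K\subset B$, define

$$
\Lambda_s(K)=\prod_{j=1}^{d-1}\big(\rho_j(K)\vee s\big),\qquad
\Psi(K,E)=\max_{0<s\le1}\;s\sqrt{\frac{\Lambda_s(K)}{\Lambda_s(E)}}.
$$

Taking $s=1$ shows that $\Psi\ge1$. The product omits the smallest radius, which is the source of the exponent $d-1$. We write $F[E]$ for the average of $F$ over $E$.

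### 2.3 Private averages over ellipsoids

Let $J=\lceil\log_2N\rceil$ and $\mathcal D=\{1,2^{-1},\dots,2^{-J}\}$. Fix a body $K\subset B$ and an ellipsoid $E\subset K$. Let $X$, $V$ and $\zeta$ be independent and uniform on $E$, $[-1,1]^d$ and $\{-1,1\}^d$ respectively. Define

$$
D_1f=f,\qquad D_sf(x)=f(x)-\mathbb Ef(x+s\zeta)\quad\text{for }s<1.
$$

Let $p_{s,E}$ be the density of $X+sV$, which is supported in $\Omega_s=K+s[-1,1]^d$. Since $V+\zeta$ has the law of $2V$, the following sum telescopes:

$$
\sum_{s\in\mathcal D}\langle D_sF,p_{s,E}\rangle_{L^2(\Omega_s)}=\mathbb EF(X+2^{-J}V). \tag{2.2}
$$

The right-hand side is within $\sqrt d/N$ of $F[E]$.

**Lemma 2.3.** There is a constant $C_0$, depending only on $d$, such that for every loss $f$ and every $s\in\mathcal D$,

$$
\|D_sf\|^2_{L^2(\Omega_s)}\le C_0\,s^3\Lambda_s(K),\qquad \|p_{s,E}\|_{L^2}^2\le\frac{C_0}{s\,\Lambda_s(E)}.
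$$

*Proof.* For $s=1$, the first bound holds because $\Omega_1\subset(1+\sqrt d)B$, $|f(x)|\le|x|$ and $\Lambda_1(K)=1$. For $s<1$, convexity and the Lipschitz property give

$$
0\le-D_sf(x)=\tfrac12\,\mathbb E\big[f(x+s\zeta)+f(x-s\zeta)-2f(x)\big]\le s\sqrt d. \tag{2.3}
$$

If $g$ is convex and $1$-Lipschitz on $\mathbb R$, then $g''$ is a positive measure of mass at most $2$. Hence, for $a>0$,

$$
\int_{\mathbb R}\big[g(u+a)+g(u-a)-2g(u)\big]du=\iint(a-|u-y|)_+\,g''(dy)\,du\le2a^2.
$$

By (2.1), $\Omega_s$ lies in a box with sides at most $C(\rho_j(K)\vee s)$. The projection of this box onto any hyperplane has volume at most its surface area, which is at most $C\Lambda_s(K)$. Integrating along lines parallel to $\zeta$ therefore gives $\|D_sf\|_{L^1(\Omega_s)}\le Cs^2\Lambda_s(K)$. Together with (2.3), this proves the first bound.

For the second, note that $p_{s,E}(x)\le(2s)^{-d}\,\mathbb P(|X-x|\le s\sqrt d)$. In the principal axes of $E$, the intersection of $E$ with a ball of radius $s\sqrt d$ lies in a box with sides $2(\rho_j(E)\wedge s\sqrt d)$. Thus

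$$
\|p_{s,E}\|_{L^2}^2\le\|p_{s,E}\|_\infty\le C\prod_{j=1}^d\frac1{\rho_j(E)\vee s}\le\frac C{s\,\Lambda_s(E)}.\qquad\blacksquare
$$

We combine this with a one-bit form of the Euclidean randomiser of Duchi et al. (2013).

**Proposition 2.4.** Let $r\le d$, and let $N$ be large enough in terms of $d$. For every body $K\subset B$, there is an $\varepsilon$-private one-bit protocol with one round and at most $n/r$ users that produces estimates $\hat F[E]$ with the following property. With probability at least $1-1/N$,

$$
\big|\hat F[E]-F[E]\big|\le\tau\,\Psi(K,E)\quad\text{for all ellipsoids }E\subset K, \tag{2.4}
$$

where $\tau=C_1\sqrt{\log^3N/N}$ and $C_1$ depends only on $d$.

*Proof.* Assign $m=\lfloor n/(r(J+1))\rfloor\ge1$ users to each scale $s\in\mathcal D$, and put $L_s^2=C_0s^3\Lambda_s(K)$. For each user at scale $s$, the public seed supplies an independent isonormal Gaussian process $W$ on $L^2(\Omega_s)$, realised by independent standard Gaussian coefficients in an orthonormal basis.

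The user forms $v=D_sf/L_s$, which has norm at most $1$ by Lemma 2.3. She sends $Y\in\{-1,1\}$ with conditional mean

$$
\tanh(\varepsilon/2)\,\|v\|\operatorname{sign}W(v).
$$

Both values have probability between $(1-\tanh(\varepsilon/2))/2$ and $(1+\tanh(\varepsilon/2))/2$. These bounds have ratio $e^\varepsilon$, so the message is $\varepsilon$-private.

For every $p\in L^2(\Omega_s)$, we have $\|v\|\,\mathbb E[\operatorname{sign}(W(v))W(p)]=\sqrt{2/\pi}\,\langle v,p\rangle$. Hence

$$
Z=\sqrt{\pi/2}\,\coth(\varepsilon/2)\,L_s\,Y\,W(p_{s,E})
$$

has mean $\langle D_sF,p_{s,E}\rangle$. Since $|Y|=1$, Lemma 2.3 bounds the sub-Gaussian norm of $Z$ by $C\Psi_{\mathcal D}(E)/\varepsilon$, where

$$
\Psi_{\mathcal D}(E)=\max_{s\in\mathcal D}\,s\sqrt{\Lambda_s(K)/\Lambda_s(E)}.
$$

Average $Z$ over each group and sum over the scales. The result is an unbiased estimate of (2.2). By independence, its error has sub-Gaussian norm at most

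$$
C\,\Psi_{\mathcal D}(E)\sqrt{\frac{J+1}{m\varepsilon^2}}\le C\,\Psi_{\mathcal D}(E)\frac{\log N}{\sqrt N}.
$$

Give the ellipsoids $x+AB\subset K$ the metric $|x-x'|+\|A-A'\|_{\rm op}$, and take a maximal $2^{-J}$-separated family. It has at most $(CN)^{d^2+d}$ members. By a union bound, with probability at least $1-1/N$, the estimate for each member $\bar E$ is within $C\Psi_{\mathcal D}(\bar E)\sqrt{\log^3N/N}$ of $F[\bar E]$. Here the bias in (2.2) is absorbed because $\Psi_{\mathcal D}\ge1$.

For a general $E$, let $\hat F[E]$ be the estimate for a nearest member $\bar E$, rounded to a multiple of $1/N$. Then $|F[E]-F[\bar E]|\le2^{-J}$, and corresponding radii of $E$ and $\bar E$ differ by at most $2^{-J}$. It follows that $\Lambda_s(E)\le2^{d-1}\Lambda_s(\bar E)$ for $s\in\mathcal D$, so $\Psi_{\mathcal D}(\bar E)\le C\Psi(K,E)$. This proves (2.4). $\blacksquare$

Because of the rounding, $\hat F$ takes only countably many values. The choices that the server makes from it below are therefore measurable.

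## 3 Minimax rates with few rounds

We now iterate Proposition 2.4 on shrinking bodies, and then show that no protocol has a better exponent.

### 3.1 Upper bounds via convex elimination

Fix a target accuracy $\alpha\in(0,1/4]$. Given estimates on a body $K$, put $F^\pm[E]=\hat F[E]\pm\tau\Psi(K,E)$. Say that $x\in K$ *survives* if

$$
2F^-\Big[\frac{x+E_1}2\Big]\le F^+[E_1]+F^+[E_2]+\alpha\quad\text{for all ellipsoids }E_1,E_2\subset K. \tag{3.1}
$$

Let $K'$ be the closed convex hull of the survivors, and set $\eta=16(4d)^d\tau$. The next lemma says that either $K'$ is much smaller than $K$, or its centre is nearly optimal.

**Lemma 3.1.** If $S(\alpha)\subset K$ and (2.4) holds, then $S(\alpha)\subset K'$ and

$$
\tfrac12(K'+x_{K'})\subset S\big(2\alpha+\eta\,\Psi(K,K')\big).
$$

*Proof.* Adding a constant to both $F$ and $\hat F$ does not affect (3.1), so we may take $F(x^*)=0$. For $x\in S(\alpha)$, convexity gives

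$$
2F[(x+E_1)/2]\le F[E_1]+F(x)\le F[E_1]+F[E_2]+\alpha.
$$

Since $F^-\le F\le F^+$ on ellipsoids, $x$ survives. Thus $K'\supset S(\alpha)\supset x^*+\alpha B$, and $K'$ is a body.

Put $E=x_{K'}+\frac12A_{K'}B$ and $E_x=(x+E)/2$ for $x\in K$. All these ellipsoids lie in $K$, and their $j$-th radii are at least $\rho_j(K')/(4d)$. On each of them, therefore,

$$
|F^\pm-F|\le\Delta:=2(4d)^d\,\tau\,\Psi(K,K').
$$

Let $x$ survive, and apply (3.1) with $E_1=E$ and $E_2=E_{x^*}$. Convexity gives $F[E_{x^*}]\le F[E]/2$. With Jensen's inequality, we obtain

$$
F\Big(\frac{x+x_{K'}}2\Big)\le F[E_x]\le\tfrac34F[E]+\tfrac12\alpha+2\Delta. \tag{3.2}
$$

The left-hand side is convex and continuous in $x$, so the outer inequality holds for all $x\in K'$. Since $E\subset\frac12(K'+x_{K'})$, averaging over $E$ gives $F[E]\le2\alpha+8\Delta$. Substituting this in (3.2) shows that $F\le2\alpha+8\Delta$ on $\frac12(K'+x_{K'})$. $\blacksquare$

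It remains to show that the bodies cannot shrink quickly in every round. They may shrink along different axes in different rounds, and the scale attaining the maximum in $\Psi$ may also change. We therefore give each axis its own weight. Choose

$$
\beta=\min\Big\{1,\frac{2r}{d-1}\Big\},\qquad\alpha=2(6\eta)^\beta. \tag{3.3}
$$

For large $N$, we have $12\eta\le\alpha\le1/4$.

**Lemma 3.2.** Let $B=K_0\supset K_1\supset\dots\supset K_r\supset S(\alpha)$ be bodies, and put $\Psi_t=\Psi(K_{t-1},K_t)$. Suppose that $\frac12(K_t+x_{K_t})\subset S(2\alpha+\eta\Psi_t)$ for $1\le t\le r$. Then $\eta\Psi_t\le\alpha$ for some $t$.

*Proof.* Suppose that $\eta\Psi_t>\alpha$ for all $t$, so that in particular $\Psi_t>1$. Write $\rho_{j,t}=\rho_j(K_t)$ and $\sigma_j=\rho_j(S(\alpha))$. Then

$$
\alpha\le\sigma_j\le\rho_{j,r}\le\dots\le\rho_{j,0}=1.
$$

By convexity, $S(a)-x^*\subset(a/\alpha)(S(\alpha)-x^*)$ for $a\ge\alpha$. Since $2\alpha+\eta\Psi_t\le3\eta\Psi_t$, the hypothesis gives $\rho_{j,t}\le6\eta\Psi_t\sigma_j/\alpha$. That is,

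$$
\log\frac{\Psi_t}{\rho_{j,t}}\ge L+\log\frac1{\sigma_j},\qquad\text{where }L=\log\frac\alpha{6\eta}>0. \tag{3.4}
$$

Fix $t$, and let $s\le1$ attain the maximum in the definition of $\Psi_t$. Taking logarithms,

$$
2=\sum_{j=1}^{d-1}\frac{\log\big((\rho_{j,t-1}\vee s)/(\rho_{j,t}\vee s)\big)}{\log(\Psi_t/s)}. \tag{3.5}
$$

Regard the $j$-th summand as a function of $s\in(0,1]$, with $\Psi_t$ held fixed. It is non-decreasing for $s\le\rho_{j,t}$ and zero for $s\ge\rho_{j,t-1}$. In between, it equals

$$
1-\frac{\log(\Psi_t/\rho_{j,t-1})}{\log(\Psi_t/s)},
$$

which is non-increasing. So it is largest at $s=\rho_{j,t}$, and (3.4) and (3.5) give

$$
2\le\sum_{j=1}^{d-1}\frac{\log(\rho_{j,t-1}/\rho_{j,t})}{L+\log(1/\sigma_j)}.
$$

The denominators no longer depend on $t$. Summing over $t$ and using $\rho_{j,r}\ge\sigma_j\ge\alpha$, we find

$$
2r\le\sum_{j=1}^{d-1}\frac{\log(1/\sigma_j)}{L+\log(1/\sigma_j)}\le(d-1)\frac{\log(1/\alpha)}{\log(1/(6\eta))}<(d-1)\beta\le2r.
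$$

This is a contradiction. $\blacksquare$

**Theorem 3.3 (Upper bound).** For every $r\ge1$, there is an $\varepsilon$-private one-bit protocol with $r$ rounds whose expected excess risk is at most $C(\log^3N/N)^{\min\{1/2,\,r/(d-1)\}}$ for every $P$.

*Proof.* The claimed bound is the same for all $r\ge d$, so we may assume $r\le d$. The excess risk never exceeds $2$, so we may also assume that $N$ is large.

Pass to the losses of Assumption 2.2, take $\alpha$ as in (3.3), and set $K_0=B$. In round $t$, run Proposition 2.4 on $K_{t-1}$ with fresh users and fresh public randomness. Put $K_t=K_{t-1}'$ if this is a body, and $K_t=K_{t-1}$ otherwise. Finally, choose $t$ minimising $\Psi(K_{t-1},K_t)$ and output $\Pi(2x_{K_t})$.

With probability at least $1-r/N$, (2.4) holds in every round. Lemmas 3.1 and 3.2 then give $x_{K_t}\in S(3\alpha)$. The expected excess risk in the original problem is therefore at most $12\alpha+2r/N$. $\blacksquare$

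### 3.2 Lower bounds via the Radon transform

We use least absolute deviation regression. A datum is a pair $z=(\omega,b)\in\mathbb S^{d-1}\times\mathbb R$. Its loss is $|\langle\omega,w\rangle-b|$, up to an additive constant that does not affect the excess risk.

Let $d\omega$ be the uniform probability measure on the sphere, and write $\nu g=\int g\,d\nu$. Given a finite signed measure $\nu$ on $\mathbb R$ and a point $x\in\mathbb R^d$, define a signed measure $\nu^x$ on data by

$$
\nu^xg=\iint g\big(\omega,\langle\omega,x\rangle+y\big)\,\nu(dy)\,d\omega.
$$

This describes a regression model with parameter $x$ and noise $\nu$. If $\nu$ oscillates rapidly, a fixed test function $g$ can detect $\nu^x$ for only a few values of $x$. The precise statement is the classical smoothing property of the Radon transform (Natterer, 1986), whose short proof we include.

**Lemma 3.4.** Suppose that the Fourier transform of $\nu$ satisfies $|\hat\nu(\xi)|^2\le A|\xi|^{d-1}$. Then, for every bounded measurable $g$,

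$$
\int_{\mathbb R^d}(\nu^xg)^2\,dx\le CA\iint g^2\,db\,d\omega.
$$

*Proof.* For $v\in C_c^\infty(\mathbb R^d)$, let $v_\omega(y)$ be the integral of $v$ over the hyperplane $\langle\omega,x\rangle=y$. Then $\hat v_\omega(\xi)=\hat v(\xi\omega)$, and

$$
\int v(x)\,\nu^xg\,dx=\iint g(\omega,b)\,(v_\omega*\nu)(b)\,db\,d\omega.
$$

Plancherel's theorem and polar coordinates give

$$
\iint|v_\omega*\nu|^2\,db\,d\omega\le CA\iint|\hat v(\xi\omega)|^2|\xi|^{d-1}\,d\xi\,d\omega\le CA\|v\|^2_{L^2}.
$$

The claim follows by the Cauchy–Schwarz inequality and duality. $\blacksquare$

We now construct the hard instance for $r\le d$. Let $k$ be a bounded even function supported in $[-1,1]$, with $\int k=1$ and $\int y^jk(y)\,dy=0$ for $1\le j\le d$. One may take $k(y)=\sum_{j\le d}\ell_j(0)\ell_j(y)$ on $[-1,1]$, where the $\ell_j$ are the orthonormal Legendre polynomials. Taylor's formula gives $|1-\hat k(\xi)|\le C(1\wedge|\xi|^{d+1})$, and so

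$$
|1-\hat k(\xi)|^2\le C|\xi|^{d-1}. \tag{3.6}
$$

For $h\in(0,1/2]$, to be chosen later, put

$$
\gamma=\frac1{16\|k\|_\infty}\le\frac18,\qquad\kappa=\frac{\gamma^{r+1}}{4d},\qquad s_t=\frac{h^t}4.
$$

Let $U_1,\dots,U_{r+1}$ be independent and uniform on $B$, and define

$$
\theta_0=0,\qquad\theta_t=\theta_{t-1}+\kappa s_{t-1}U_t,\qquad\theta=\theta_{r+1}.
$$

For $t\le r$ we have $|\theta-\theta_t|\le2\kappa s_t$. In particular, $\theta\in B$.

Let $\phi_t$ be the uniform law on $[-4s_t,4s_t]$ for $0\le t\le r$, and let $\phi_{r+1}=\delta_0$. For $1\le t\le r+1$, let $\chi_t$ be the convolution of $\phi_t$ with $s_{t-1}^{-1}k(\cdot/s_{t-1})$. Then $\chi_t$ is even, has total mass $1$, is supported in $[-3s_{t-1},3s_{t-1}]$, and has density bounded in absolute value by $1/(16\gamma s_{t-1})$. Set

$$
\mu_t=\phi_t^{\theta_t},\qquad P_t=\mu_0+\sum_{u=1}^t\gamma^u(\phi_u-\chi_u)^{\theta_u},\qquad P=P_{r+1}.
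$$

The measure $P_t$ depends only on $U_1,\dots,U_t$. We will show that round $t$ cannot tell $P$ from $P_t$, although the minimiser under $P$ depends on $U_{r+1}$.

**Lemma 3.5.** Each $P_t$ is a probability measure, and $P\ge\frac12\gamma^t\mu_t$ for every $t$. The risk under $P$ satisfies

$$
F(w)-F(\theta)\ge\kappa|w-\theta|\quad\text{for all }w.
$$

*Proof.* For $t\le r$, the measure $\mu_t$ has constant density $1/(8s_t)$ on the slab

$$
\mathcal Z_t=\{(\omega,b):|b-\langle\omega,\theta_t\rangle|\le4s_t\}.
$$

Since $|\theta_{t+1}-\theta_t|\le s_t$ and $h\le1/2$, the slabs decrease with $t$. Both $\mu_{t+1}$ and $\chi_{t+1}^{\theta_{t+1}}$ are concentrated on $\mathcal Z_t$, and the density bound gives $\gamma\chi_{t+1}^{\theta_{t+1}}\le\mu_t/2$. Each $P_t$ has mass $1$, so the first two claims follow from the rearrangement

$$
P_t=\gamma^t\mu_t+\sum_{u=0}^{t-1}\gamma^u\big(\mu_u-\gamma\chi_{u+1}^{\theta_{u+1}}\big). \tag{3.7}
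$$

Now take $t=r+1$ in (3.7). The first term contributes $\gamma^{r+1}|w-\theta|\int|\omega_1|\,d\omega$ to the risk. This is at least $4\kappa|w-\theta|$, because $\int|\omega_1|\,d\omega\ge\int\omega_1^2\,d\omega=1/d$.

To bound the other terms, let $\nu$ be an even, compactly supported signed measure with density bounded by $D$. The derivative of $y\mapsto\int|y-y'|\,\nu(dy')$ is $\operatorname{sign}(y)\,\nu([-|y|,|y|])$. So the contribution of $\nu^x$ to the risk has gradient of norm at most $2D|w-x|$ at $w$.

Both $\phi_u$ and $\gamma\chi_{u+1}$ have density bounded by $1/(8s_u)$. If $|w-\theta|\le\kappa s_r$, then both $|w-\theta_u|$ and $|w-\theta_{u+1}|$ are at most $3\kappa s_u$. On this ball, the sum in (3.7) therefore contributes a function with gradient of norm at most $2\kappa\sum_u\gamma^u\le3\kappa$. This proves the growth bound on the ball, and convexity of $F$ extends it to all $w$. $\blacksquare$

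**Lemma 3.6.** For $1\le t\le r$ and every bounded measurable $g$,

$$
\mathbb E\big[(Pg-P_tg)^2\mid U_1,\dots,U_{t-1}\big]\le Ch^{d-1}\,\mu_{t-1}(g^2).
$$

*Proof.* We have $P-P_t=\sum_{u>t}\gamma^u\nu_u^{\theta_u}$, where $\nu_u=\phi_u-\chi_u$. There are at most $d$ terms, all concentrated on $\mathcal Z_{t-1}$. We may therefore set $g=0$ outside this slab, so that $\iint g^2\,db\,d\omega=8s_{t-1}\,\mu_{t-1}(g^2)$.

For $u>t$, (3.6) gives $|\hat\nu_u(\xi)|^2\le|1-\hat k(s_{u-1}\xi)|^2\le Cs_t^{d-1}|\xi|^{d-1}$. Conditionally on all the $U_j$ with $j\ne t$, the point $\theta_u$ is uniform on a ball of radius $\kappa s_{t-1}$. By Lemma 3.4, the conditional mean of $(\nu_u^{\theta_u}g)^2$ is at most

$$
C\,\frac{s_t^{d-1}\,s_{t-1}}{(\kappa s_{t-1})^d}\,\mu_{t-1}(g^2)\le Ch^{d-1}\mu_{t-1}(g^2).
$$

Here we used that $\kappa\ge c$, because $r\le d$. Summing over $u$ with the Cauchy–Schwarz inequality completes the proof. $\blacksquare$

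**Theorem 3.7 (Lower bound).** For every $\varepsilon$-private protocol with $r$ rounds, there is a least absolute deviation problem with $|\omega|=1$ and $|b|\le1$ on which the expected excess risk is at least $cN^{-\min\{1/2,\,r/(d-1)\}}$. The same holds, with $N=n$, for every one-bit protocol with $r$ rounds.

*Proof.* In the one-bit case, set $\varepsilon=1$. Steps 1–3 prove the bound $cN^{-r/(d-1)}$ for $r\le d$. Step 4 proves the bound $cN^{-1/2}$ for all $r$. Together these give the theorem.

*Step 1: a simulated history.* Suppose that the data are drawn from a law $P'$. The likelihood of the history factorises over the users. Given $H_{t-1}$, the messages of round $t$ are therefore independent, with laws

$$
\pi_{i,t}^{P'}(m)=\frac{P'(Q_{i,t-1}\,q_m)}{P'Q_{i,t-1}},\qquad\text{where }q_m(z)=q_{i,t}(m\mid z,H_{t-1}).
$$

Let $\mathbb P$ be the joint law of $(U_1,\dots,U_{r+1},H_r)$ when the data are drawn from the random law $P$. Let $\tilde{\mathbb P}$ be the joint law obtained by using $\pi_{i,t}^{P_t}$ in place of $\pi_{i,t}^{P}$ in round $t$, for every $t$.

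Under $\tilde{\mathbb P}$, the tuple $(H_{t-1},U_1,\dots,U_{t-1})$ is independent of $(U_t,\dots,U_{r+1})$, for each $t\le r+1$. Lemma 3.6 thus applies under $\tilde{\mathbb P}$ to functions $g$ that depend on $H_{t-1}$. The chain rule and the inequality $\mathrm{KL}\le\chi^2$ give

$$
\mathrm{KL}(\tilde{\mathbb P}\,\|\,\mathbb P)\le\sum_{t=1}^r\sum_{i=1}^n\tilde{\mathbb E}\,\chi^2\big(\pi^{P_t}_{i,t}\,\big\|\,\pi^P_{i,t}\big). \tag{3.8}
$$

*Step 2: each term of (3.8) is at most $C\varepsilon^2h^{d-1}$.* Consider first a private protocol. Fix a datum $z_0$. By privacy, messages with $q_m(z_0)=0$ never occur. For the others, write

$$
\frac{Q_{i,t-1}}{Q_{i,t-1}(z_0)}=1+g,\qquad\frac{Q_{i,t-1}\,q_m}{Q_{i,t-1}(z_0)\,q_m(z_0)}=1+g_m.
$$

Both ratios lie in $[e^{-\varepsilon},e^\varepsilon]$, so $|g|,|g_m|\le2\varepsilon$. Moreover, $\pi_{i,t}^{P'}(m)=q_m(z_0)(1+P'g_m)/(1+P'g)$. The map $(x,y)\mapsto x/y$ is Lipschitz and bounded away from zero on $[e^{-1},e]^2$. Hence

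$$
\chi^2\big(\pi^{P_t}_{i,t}\,\big\|\,\pi^P_{i,t}\big)\le C\sum_mq_m(z_0)\Big[(Pg_m-P_tg_m)^2+(Pg-P_tg)^2\Big].
$$

Since $\sum_mq_m(z_0)=1$, Lemma 3.6 gives the claim.

In a one-bit protocol, silent users contribute nothing, and a user who speaks in round $t$ has $Q_{i,t-1}\equiv1$. By Lemma 3.5, her divergence is at most

$$
C\sum_m\frac{(Pq_m-P_tq_m)^2}{\mu_{t-1}q_m}.
$$

There are two terms and $q_m^2\le q_m$, so Lemma 3.6 again gives the claim. If a denominator is zero, the same lemma shows that the numerator vanishes almost surely, and the term is read as zero.

*Step 3: the minimiser remains hidden.* Steps 1 and 2 give $\mathrm{KL}(\tilde{\mathbb P}\|\mathbb P)\le CNh^{d-1}$. Choose $h=cN^{-1/(d-1)}\le1/2$ so that this is at most $1/8$. By Pinsker's inequality, the two laws are within $1/4$ in total variation.

Under $\tilde{\mathbb P}$, conditionally on $H_r$ and $U_1,\dots,U_r$, the point $\theta$ is uniform on a ball of radius $\kappa s_r$. The event $|\hat w-\theta|\le\kappa s_r/2$ therefore has probability at most $2^{-d}\le1/4$ under $\tilde{\mathbb P}$, and at most $1/2$ under $\mathbb P$. By Lemma 3.5, the expected excess risk is at least

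$$
\kappa^2s_r/4\ge cN^{-r/(d-1)}.
$$

This is an average over $(U_1,\dots,U_{r+1})$, so the bound holds for some fixed value.

*Step 4: the parametric bound.* This bound is known (Duchi and Rogers, 2019). For completeness we give a Fisher information argument, as in Barnes et al. (2020).

Let user $i$ hold $(\omega,b)=(y_ie_1,1)$, where $y_i\in\{-1,1\}$ has mean $\delta_i$. Her loss on $B$ is $1-y_iw_1$. Regard $Q_{i,r}$ as a function of $y_i$, and put $Q_i^\pm=(Q_{i,r}(1)\pm Q_{i,r}(-1))/2$. In both models, $|Q_i^-|\le\varepsilon Q_i^+$.

Given the seed, the messages have probabilities $\prod_i(Q_i^++\delta_iQ_i^-)$, and these sum to $1$ for all $(\delta_i)$. Differentiate this identity in $\delta_i$ and $\delta_j$ for $i\ne j$, and then set all the means equal to $\delta\in[-1/2,1/2]$. This shows that the scores $T_i=Q_i^-/(Q_i^++\delta Q_i^-)$ are orthogonal. As $|T_i|\le2\varepsilon$, the derivative in $\delta$ of the law of the history has $L^1$ norm

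$$
\mathbb E\Big|\sum_iT_i\Big|\le2\sqrt N.
$$

With $\delta_0=1/(4\sqrt N)$, the laws at $\pm\delta_0$ are thus within $1/2$ in total variation. The two excess risks $\delta_0(1\mp w_1)$ are non-negative and sum to $2\delta_0$. One of them therefore has expectation at least $\delta_0/2$. $\blacksquare$

**Remark 3.8 (Hinge loss).** The laws $P_t$ are invariant under $(\omega,b)\mapsto(-\omega,-b)$. Under them, the risk of the hinge loss $(b-\langle\omega,w\rangle)_+$ is exactly half that of the absolute loss. In Step 4 the two losses coincide. Theorem 3.7 therefore also holds for this hinge loss.

## 4 Conclusion

We have found the minimax exponent of locally private convex optimisation for every dimension $d\ge2$ and every number of rounds. Each round adds $1/(d-1)$ to the exponent until it reaches $1/2$. The number $d-1$ has the same origin in both bounds. A convex Lipschitz function can have large second differences only on about as many small cells as a hyperplane meets, and in least absolute deviation regression every user holds such a hyperplane.

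Several questions remain. Our bounds differ by a logarithmic factor, their constants depend on $d$, and we make no claim about running time. Appendix A gives a one-round lower bound with an absolute constant, at the cost of a weaker exponent. It would also be interesting to find the corresponding trade-off for smooth losses.

## Appendix A. One round in high dimension

The following bound shows that a one-round protocol needs $N\ge2^{d-5}$ even to reach excess risk $1/128$. It uses the cap functions of Feldman (2016) and the usual information argument for the index problem.

**Proposition A.1.** For all $d\ge2$, we have $\mathfrak R_{d,1}(n,\varepsilon)\ge\frac1{32}(16N)^{-2/(d-1)}$.

*Proof.* Put $\delta=(16N)^{-1/(d-1)}$ and $\lambda=\delta^2/2$. Lift a maximal $\delta$-separated subset of the unit ball of $\mathbb R^{d-1}$ to a hemisphere. This gives a set $\mathcal V\subset\mathbb S^{d-1}$ with $|\mathcal V|\ge16N$ and $\langle u,v\rangle\le1-\lambda$ for distinct $u,v\in\mathcal V$.

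Fix $v\in\mathcal V$, and draw $\sigma$ uniformly from $\{0,1\}^{\mathcal V}$. With equal probabilities, each user holds either $-\langle v,w\rangle/2$ or

$$
f_\sigma(w)=\max_{u\in\mathcal V}\,\sigma_u\big(\langle u,w\rangle-1+\lambda\big)_+.
$$

Write $x=\langle v,w\rangle$. If $\sigma_v=0$, comparison with the point $v$ shows that $w$ has excess risk at least $(1-x)/4$. If $\sigma_v=1$, comparison with $(1-\lambda)v$ gives excess risk at least $|x-1+\lambda|/4$. These two lower bounds sum to at least $\lambda/4$.

Let $O$ consist of the seed, the set of users who hold $f_\sigma$, and their messages. As there is only one round, the law of $(\sigma,O)$ does not depend on $v$. By privacy, the relative entropy between any two message laws of a user is at most $\varepsilon(e^\varepsilon-1)\le2\varepsilon^2$. The coordinates of $\sigma$ are independent and the messages are conditionally independent, so

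$$
\sum_{u\in\mathcal V}I(\sigma_u;O)\le I(\sigma;O)\le2N.
$$

Choose $v$ with $I(\sigma_v;O)\le1/8$. By Pinsker's inequality, the laws of $O$ given $\sigma_v=0$ and given $\sigma_v=1$ are within $1/2$ in total variation. For this fixed $v$, the output is a randomised function of $O$. Its expected excess risk is therefore at least $\frac12\cdot\frac12\cdot\frac\lambda4=\delta^2/32$. $\blacksquare$
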